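# DISTRIBUTION-FREE FORECASTING OF STATIONARY SCALAR DIFFUSIONS FROM DISCRETE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We study estimation of the conditional distribution of a scalar diffusion $k$ sampling intervals ahead, given $n+1$ equispaced observations of one path, with $1\le k\le n$. The diffusion is assumed to be regular and stationary, with an atomless marginal law. No bound is placed on its smoothness, ellipticity or speed of mixing, and the sampling interval is arbitrary. We show that the minimax risk in Kolmogorov distance is $(k/n)^{1/4}+k^{-1/2}n^{-1/6}$, up to a factor $(\log n)^2$. The upper bound is attained by a rank-based confidence band whose coverage is at least $1-1/n$ for every diffusion in the class. The lower bound already holds for Itô equations with smooth bounded coefficients. Uniformly consistent forecasting is possible exactly when the ratio of sampling span to forecast horizon diverges.

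## 1. INTRODUCTION

Jiang and Knight (1997) set out to learn the dynamics of a stationary scalar diffusion from discrete observations under as few restrictions as possible. Building on Florens-Zmirou (1993), they estimated the diffusion function by a kernel method and recovered the drift from it and the marginal density. Their asymptotics require smooth coefficients, a vanishing sampling interval and a span long enough to reveal the marginal density. This paper asks what can be learned when all three requirements are dropped.

The later literature has weakened them separately. Bandi and Phillips (2003) replaced stationarity by recurrence, and Gobet, Hoffmann, and Reiß (2004) allowed a fixed sampling interval. Chorowski (2018) estimated the volatility of a reflected diffusion optimally across sampling frequencies. Hoffmann (1999) and Comte, Genon-Catalot, and Rozenholc (2007) obtained adaptive high-frequency rates. Löffler and Picard (2021) and Nickl (2024) estimated the transition operator. These results are either pointwise in the model or uniform over classes with bounds on smoothness and nondegeneracy, and usually on mixing. Such bounds are hard to defend for interest rates, whose sample autocorrelations are close to one.

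Less restrictive results exist in neighboring settings. Stationary ergodic series admit weakly consistent forecasts, though without a uniform rate (Morvai, Yakowitz, and Györfi, 1996). Han, Jana, and Wu (2023) found the minimax prediction risk for Markov chains on a fixed finite set without a spectral gap. Sart (2014) bounded an empirical loss for transition densities without mixing, in terms of their approximability. To our knowledge, no rate has been available that is uniform over stationary scalar diffusions.

We obtain such a rate and show that it is optimal up to logarithms. The coefficients cannot be estimated uniformly over this class, so our target is the forecast distribution. Consider all regular stationary scalar diffusions with an atomless marginal law. Let $T$ be the span, $\Delta$ the sampling interval, and $h\le T$ a horizon that is a multiple of $\Delta$. Up to a factor $\log^2(T/\Delta)$, the minimax risk is

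$$
\Big(\frac hT\Big)^{1/4}+\Big(\frac\Delta h\Big)^{2/3}\Big(\frac hT\Big)^{1/6}.
$$

The first term cannot be removed even by a continuous record with known volatility. The second is the cost of discrete sampling, and it is dominated by the first once $\Delta\le h(h/T)^{1/8}$.

The argument uses two classical consequences of path continuity on the line: reversibility and total positivity (Karlin and McGregor, 1959). Aït-Sahalia (2002) used total positivity to distinguish diffusions from jump processes. Here it serves as a shape restriction. Inverting local constraints under monotonicity is a familiar route to confidence bands (Dümbgen, 2003), and Mösching and Dümbgen (2020) estimate stochastically ordered conditional laws from conditionally independent data. The main new step is Proposition 1. It shows that a stationary path of length $n$ meets on average at most of order $\sqrt{n/j}$ distinguishable $j$-step forecast distributions, whatever the diffusion. This substitutes for both smoothness and mixing. Its last step is the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form of Naor, Peres, Schramm, and Sheffield (2006).

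Section 2 describes the model. Section 3 constructs the band and states the upper and lower bounds. Section 4 discusses short-term interest rate models, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE MODEL: STATIONARY SCALAR DIFFUSION

Let $\mathcal D$ be the class of processes $X$ that satisfy the following conditions.

**A1.** $X$ is a regular diffusion without killing on an interval $S\subset\mathbb R$. That is, it is a time-homogeneous strong Markov process with continuous paths that can reach every point of $S$ from every interior point.

**A2.** $X$ is stationary, and its marginal law $\pi$ has no atoms.

The class contains every stationary solution of

$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}
$$

on an open interval with continuous $\mu$ and continuous positive $\sigma$. It also allows instantaneous reflection, singular scale functions and singular speed measures. The interval $S$ need not be known. Since the endpoints have probability zero, we write $S$ for its interior from now on.

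We use two standard facts.

**F1** (Itô and McKean, 1965, Section 4.11). The transition kernel has a density $p_t(z,w)$ with respect to $\pi$ that is positive, continuous and symmetric in $(z,w)$.

**F2** (Karlin and McGregor, 1959). For $z<z'$, the ratio $p_t(z',w)/p_t(z,w)$ is nondecreasing in $w$.

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$. Let $P$ be the transition kernel over time $\Delta$, and put

$$
F_j(z,y)=P^j(z,(-\infty,y]),\qquad F_0(z,y)=1\{z\le y\}.
$$

By F1, $P$ is self-adjoint on $L^2(\pi)$. Being the square of the kernel over time $\Delta/2$, it has spectrum in $[0,1]$. By F2, $F_j(z,y)$ is nonincreasing in $z$.

The target is $F_k(X_{n\Delta},\cdot)$, the distribution function of $X_{(n+k)\Delta}$ given the past. Its minimax risk is

$$
\mathcal R_{n,k}=\inf_{\hat F}\ \sup_{X\in\mathcal D}\ E\sup_y|\hat F(y)-F_k(X_{n\Delta},y)|.
$$

This does not depend on $\Delta$, because $\mathcal D$ is closed under rescaling of time. We write

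$$
r_{n,k}=(k/n)^{1/4}+k^{-1/2}n^{-1/6}.
$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

## 3. ESTIMATION FROM DISCRETELY SAMPLED OBSERVATIONS

The state from which we forecast depends on the whole sample. To remove this difficulty, read the data backward:

$$
Y_i=X_{(n-i)\Delta},\qquad i=0,\dots,n.
$$

By F1, $(Y_i)$ is a stationary Markov chain with the same kernel $P$, and the current state is its initial value. The target is

$$
F_k(Y_0,y)=\int v_y(z)\,P(Y_0,dz),\qquad v_y(z)=F_{k-1}(z,y). \tag{2}
$$

We treat the two factors in (2) differently. The first step is learned from observations close to $Y_0$. The remaining $k-1$ steps are learned from a wider neighborhood.

### 3.1. The Confidence Band

Let $\lambda=C_0\log n$, where $C_0$ is a sufficiently large universal constant. Half-lines may be open or closed, and they include $\emptyset$ and $\mathbb R$.

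For an interval $A$, let $N(A)$ be the number of $i\in\{1,\dots,n-1\}$ with $Y_i\in A$. Let $\hat P_A$ be the empirical law of the corresponding values $Y_{i+1}$.

We also thin the visits to $A$. Let $\tau_1$ be the first $i\ge1$ with $Y_i\in A$, and let $\tau_{j+1}$ be the first $i\ge\tau_j+k$ with $Y_i\in A$. Let $B(A)$ be the number of $j$ with $\tau_j+k\le n$.

Fix $y$. A probability measure $\nu$ on $\mathbb R$ and a nonincreasing function $v:\mathbb R\to[0,1]$ are called *admissible* if they satisfy the following two conditions.

First, with $\rho=\lambda/N(A)$ and $\hat t=\hat P_A(D)$,

$$
\nu(D)\le \hat t+\sqrt{\rho\,\hat t(1-\hat t)}+\rho. \tag{3}
$$

This is required for all intervals $A\subset(-\infty,Y_0]$ and lower half-lines $D$, and for all intervals $A\subset[Y_0,\infty)$ and upper half-lines $D$, whenever $N(A)\ge1$.

Second, for all intervals $A$ and all half-lines $D$,

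$$
\Big|\sum_{j\le B(A)}1_D(Y_{\tau_j+1})\big[1\{Y_{\tau_j+k}\le y\}-v(Y_{\tau_j+1})\big]\Big|\le\sqrt{\lambda B(A)}. \tag{4}
$$

Let $\hat F^+(y)$ and $\hat F^-(y)$ be the supremum and infimum of $\int v\,d\nu$ over admissible pairs. If there is no such pair, set them equal to $1$ and $0$.

**THEOREM 1.** *Under conditions A1 and A2, for all $\Delta>0$, $n\ge2$ and $1\le k\le n$,*

$$
\Pr\big\{\hat F^-(y)\le F_k(X_{n\Delta},y)\le\hat F^+(y)\ \text{ for all }y\big\}\ge1-\frac1n
$$

*and*

$$
E\sup_y\,[\hat F^+(y)-\hat F^-(y)]\le C(\log n)^2\,r_{n,k}.
$$

**Remark 1.1.** The band depends only on the ranks of $Y_0,\dots,Y_n,y$. It involves no bandwidth and no estimate of a mixing time.

**Remark 1.2.** The same band is narrower for well-behaved processes. Fix $\Delta$, $k$ and a diffusion for which $p_\Delta$ is bounded above and away from zero. Then the expected width is $O(n^{-1/3}\log^2n)$; see the end of Section A.1.

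**Remark 1.3.** Stationarity cannot be replaced by positive recurrence. Take $\Delta=k=1$, $X_0=0$ and $\sigma\equiv\varepsilon$. Consider two smooth drifts that equal $1$ on $[-1,n+1/4]$ and are mean reverting far out. Let the first equal $1$ up to $n+2$, and let the second vanish on $[n+1/2,n+2]$. As $\varepsilon\to0$, the laws of the data merge in total variation. The Kolmogorov distance between the two forecast distributions tends to one in probability.

### 3.2. The Minimax Rate

**THEOREM 2.** *Let $\Delta>0$ and $1\le k\le n$. For every estimator $\hat F$ there is a stationary solution of (1) on $\mathbb R$ for which*

$$
\Pr\Big\{\sup_y|\hat F(y)-F_k(X_{n\Delta},y)|\ge c\,r_{n,k}\Big\}\ge c.
$$

*Its coefficients can be taken smooth and bounded, with bounded derivatives and $1/2\le\sigma\le2$. With $(k/n)^{1/4}$ in place of $r_{n,k}$, the conclusion holds even if $\sigma\equiv1$ and $\hat F$ uses the whole path on $[0,n\Delta]$.*

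The coefficients in Theorem 2 may depend on $n$, $k$ and $\Delta$, and so may their bounds, apart from the stated bounds on $\sigma$.

**COROLLARY.** *Let $n\ge2$, $1\le k\le n$, $T=n\Delta$ and $h=k\Delta$. Then*

$$
c\,r_{n,k}\le\mathcal R_{n,k}\le C(\log n)^2r_{n,k},\qquad r_{n,k}=\Big(\frac hT\Big)^{1/4}+\Big(\frac\Delta h\Big)^{2/3}\Big(\frac hT\Big)^{1/6}.
$$

*Along any sequence of such designs, $\mathcal R_{n,k}\to0$ if and only if $T/h\to\infty$.*

**Remark 2.1.** Up to logarithms, the one-step rate is $n^{-1/6}$ at every sampling frequency. For given $n$, the rate is not monotone in the horizon. It is best at $k\asymp n^{1/9}$, where it equals $n^{-2/9}$. At shorter horizons the forecast is more sensitive to the fine structure of the scale function near the current state. At longer horizons there are fewer separate returns to that state.

**Remark 2.2.** The second family in the proof of Theorem 2 contains pairs that cannot be reliably distinguished, although their values of $\sigma^2$ differ by a fixed amount on a fixed fraction of each cell. Hence $\sigma^2(X_T)$ has no uniformly consistent estimator, even over the smooth equations in $\mathcal D$ with $1/2\le\sigma\le2$.

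## 4. IMPLICATIONS FOR SHORT-TERM INTEREST RATE MODELS

The stationary Vasicek, Cox–Ingersoll–Ross and Brennan–Schwartz models listed by Jiang and Knight (1997) belong to $\mathcal D$. So do their own nonparametric model, when stationary, and that of Aït-Sahalia (1996). Theorem 1 holds for all of them with the same constants. In particular, it covers stationary sequences whose mean reversion vanishes arbitrarily fast, for which the empirical marginal distribution is inconsistent.

Empirical work commonly uses a bill rate in place of the instantaneous rate. If the bill rate is a continuous, strictly increasing function of a short rate in $\mathcal D$, it belongs to $\mathcal D$ as well. The band therefore applies to forecasts of the bill rate without knowledge of that function. On the coverage event, any $y$ with $\hat F^-(y)\ge1-\alpha$ is exceeded with probability at most $\alpha$ conditionally on the observed history. These statements concern the physical measure; pricing also requires a market price of risk.

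Jiang and Knight use 3,268 daily observations, for which $n^{1/9}\approx2.5$. Ignoring constants and logarithms, the span term dominates at horizons of three days or more. This is only a comparison of rates. We have not optimized $C_0$ or applied the band to data, and we do not claim that it is informative at that sample size.

## 5. CONCLUSION

For regular stationary scalar diffusions with an atomless marginal law, the forecast distribution can be estimated at a universal polynomial rate and enclosed in a finite-sample confidence band. Smoothness, mixing and frequent sampling are not needed. The rate separates the contribution of the span from that of the sampling interval. A factor $(\log n)^2$ remains between our bounds, and we have not treated horizons that are not multiples of the sampling interval.

## REFERENCES

Aït-Sahalia, Y. (1996) Nonparametric pricing of interest rate derivative securities. *Econometrica* 64, 527–560.

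Aït-Sahalia, Y. (2002) Telling from discrete data whether the underlying continuous-time model is a diffusion. *Journal of Finance* 57, 2075–2112.

Aronson, D.G. (1967) Bounds for the fundamental solution of a parabolic equation. *Bulletin of the American Mathematical Society* 73, 890–896.

Bandi, F.M. & P.C.B. Phillips (2003) Fully nonparametric estimation of scalar diffusion models. *Econometrica* 71, 241–283.

Chorowski, J. (2018) Nonparametric volatility estimation in scalar diffusions: Optimality across observation frequencies. *Bernoulli* 24, 2934–2990.

Comte, F., V. Genon-Catalot, & Y. Rozenholc (2007) Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* 13, 514–543.

Davies, E.B. (1989) *Heat Kernels and Spectral Theory.* Cambridge University Press.

Dümbgen, L. (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

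Florens-Zmirou, D. (1993) On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability* 30, 790–804.

Freedman, D.A. (1975) On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gobet, E., M. Hoffmann, & M. Reiß (2004) Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics* 32, 2223–2253.

Han, Y., S. Jana, & Y. Wu (2023) Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory* 69, 3920–3959.

Hoffmann, M. (1999) Adaptive estimation in diffusion processes. *Stochastic Processes and Their Applications* 79, 135–163.

Itô, K. & H.P. McKean (1965) *Diffusion Processes and Their Sample Paths.* Springer.

Jiang, G.J. & J.L. Knight (1997) A nonparametric approach to the estimation of diffusion processes, with an application to a short-term interest rate model. *Econometric Theory* 13, 615–645.

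Karlin, S. & J. McGregor (1959) Coincidence probabilities. *Pacific Journal of Mathematics* 9, 1141–1164.

Löffler, M. & A. Picard (2021) Spectral thresholding for the estimation of Markov chain transition operators. *Electronic Journal of Statistics* 15, 6281–6310.

Lyons, T.J. & W. Zheng (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Morvai, G., S. Yakowitz, & L. Györfi (1996) Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* 24, 370–379.

Mösching, A. & L. Dümbgen (2020) Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics* 14, 24–49.

Naor, A., Y. Peres, O. Schramm, & S. Sheffield (2006) Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal* 134, 165–197.

Nickl, R. (2024) Consistent inference for diffusions from low frequency measurements. *Annals of Statistics* 52, 519–549.

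Sart, M. (2014) Estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50, 1028–1068.

## APPENDIX: PROOFS OF THEOREMS AND COROLLARY

### A.1. Proof of Theorem 1

Continue $(Y_i)$ as a stationary chain for all $i\ge0$. For $j\ge1$ put

$$
d_j(z,z')=\sup_y|F_j(z,y)-F_j(z',y)|.
$$

By F2, the difference of the two densities changes sign at most once. Thus $d_j$ is also the total variation distance, and $d_j\le d_1$. By F1 and Scheffé's lemma, $d_j$ is continuous. We first prove four propositions.

**PROPOSITION 1.** *For each $j\ge1$ there is a continuous nondecreasing function $\ell_j:S\to\mathbb R$ such that $d_j(z,z')\le|\ell_j(z)-\ell_j(z')|$ and*

$$
E[\ell_j(Y_1)-\ell_j(Y_0)]^2\le\frac Cj,\qquad E\max_{i\le n}[\ell_j(Y_i)-\ell_j(Y_0)]^2\le\frac{Cn}j. \tag{A.1.1}
$$

**Proof.** Write $F=F_j$ and $\bar F=1-F$. For $z<z'$, F2 shows that $\bar F(z',y)$ is a concave function of $\bar F(z,y)$ as $y$ varies. Its graph joins $(0,0)$ to $(1,1)$.

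Fix $z_0\in S$. Working outward in both directions, choose increasing sequences $(z_i)$ and $(y_i)$ with

$$
\bar F(z_i,y_i)=1/3,\qquad\bar F(z_{i+1},y_i)=2/3.
$$

Moving right, the first equation defines $y_i$ and the second defines $z_{i+1}$. Moving left, the second defines $y_i$ and the first defines $z_i$. If the required state does not exist, take the endpoint of $S$ instead and stop in that direction. Consecutive interior states are at $d_j$-distance at least $1/3$, so they do not accumulate in $S$. The intervals $[z_i,z_{i+1}]\cap S$ therefore cover $S$, and on the $i$th of them $1/3\le\bar F(\cdot,y_i)\le2/3$.

A nonnegative concave function on $[0,1]$ is at most three times its value at any point of $[1/3,2/3]$. Hence, for $z<z'$ in the $i$th interval,

$$
d_j(z,z')\le3[\bar F(z',y_i)-\bar F(z,y_i)]. \tag{A.1.2}
$$

When $z_i$ and $z_{i+1}$ are interior, concavity also gives

$$
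\bar F(z_i,y)\le\tfrac12\bar F(z_{i+1},y)\quad(y\ge y_i),\qquad F(z_{i+1},y)\le\tfrac12F(z_i,y)\quad(y\le y_i).
$$

By iteration, for $z$ in the $i$th interval and $l\ge1$,

$$
\bar F(z,y_{i+l})\le2^{-l},\qquad F(z,y_{i-l})\le2^{-l}, \tag{A.1.3}
$$

whenever these thresholds exist. Define

$$
\ell_j(z)=3\sum_i[\bar F(z,y_i)-\bar F(z_0,y_i)].
$$

The series converges locally uniformly by (A.1.3). Its terms are nondecreasing, so (A.1.2) and the triangle inequality give the bound on $d_j$.

Let $\chi_K(y)=\sum_{|i|\le K}1\{y>y_i\}$ and $f=P^j\chi_K$. By (A.1.3), $\operatorname{Var}(\chi_K(Y_j)\mid Y_0)\le C$. Taking expectations gives $\langle\chi_K,(1-P^{2j})\chi_K\rangle_\pi\le C$. Since $2j\,t^{2j}(1-t)\le1-t^{2j}$ on $[0,1]$, the spectral theorem yields

$$
E[f(Y_1)-f(Y_0)]^2=2\langle\chi_K,P^{2j}(1-P)\chi_K\rangle_\pi\le C/j.
$$

Next put $D_i=f(Y_i)-Pf(Y_{i-1})$ and $D_i'=f(Y_{i-1})-Pf(Y_i)$. These are forward and backward martingale differences, each with variance at most $C/j$, and

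$$
\sum_{i=1}^l(D_{i+1}-D_i')=f(Y_{l+1})+f(Y_l)-f(Y_1)-f(Y_0).
$$

Apply Doob's inequality to both martingales, and use $E\max_{i\le n}[f(Y_{i+1})-f(Y_i)]^2\le Cn/j$. This gives $E\max_{i\le n}[f(Y_i)-f(Y_0)]^2\le Cn/j$. As $K\to\infty$, the absolute increments of $3f$ increase to those of $\ell_j$, which proves (A.1.1). ∎

Let $\bar P_A$ be the average of $P(Y_i,\cdot)$ over the visits counted by $N(A)$.

**PROPOSITION 2.** *If $C_0$ is large enough, there is an event $\Omega_0$ of probability at least $1-1/n$ on which the following hold for all intervals $A$, half-lines $D$ and real $y$.*

*(a) If $N(A)\ge1$, then $|\hat t-\bar P_A(D)|\le\sqrt{\rho\hat t(1-\hat t)}+\rho$, where $\hat t=\hat P_A(D)$ and $\rho=\lambda/N(A)$.*

*(b) Inequality (4) holds with $v=v_y$.*

*(c) $\big|\sum_{j\le B(A)}[1_D(Y_{\tau_j+1})-P(Y_{\tau_j},D)]\big|\le\sqrt{\lambda B(A)}$.*

**Proof.** We first reduce to a grid that depends only on $Y_0$. Let

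$$
S_0=\{z:|\ell_1(z)-\ell_1(Y_0)|\le C_1n\}.
$$

By (A.1.1), for a large universal $C_1$ all observations lie in $S_0$, except with probability $1/(4n)$.

Put $\varepsilon=n^{-3}/8$. Choose an $\varepsilon$-net of $S_0$ for $d_1$ with at most $Cn^4$ points. For each net point $z$, take the quantiles of $P(z,\cdot)$ at multiples of $\varepsilon$. If $k\ge2$, take those of $P^{k-1}(z,\cdot)$ as well. These at most $Cn^7$ points cut the line into half-open grid intervals. For every $z\in S_0$, each grid interval has mass at most $2\varepsilon$ under $P(z,\cdot)$, and also under $P^{k-1}(z,\cdot)$ if $k\ge2$.

Outside a further event of probability $2\varepsilon n^2=1/(4n)$, no grid interval contains two of $Y_1,\dots,Y_n$. In that case every interval $A$ contains the same observations as some union of consecutive grid intervals. Each of $D$ and $(-\infty,y]$ contains the same observations as a grid half-line that differs from it within one grid interval. These replacements change each conditional probability in (a)–(c) by at most $2\varepsilon$. (For $k=1$ the sum in (b) is zero.) Such errors are absorbed by enlarging $C_0$, so it suffices to treat polynomially many grid choices.

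Condition on $Y_0$, fix a grid choice, and consider the first $l\le n$ visits or thinned visits. The summands in (b) and (c) are martingale differences bounded by one, because $\tau_j+k\le\tau_{j+1}$. Azuma's inequality and a union bound give (b) and (c).

For (a), let $\bar t$ be the average conditional probability of $D$ over the first $l$ visits. The sum of the conditional variances is at most $l\bar t(1-\bar t)$. By Freedman's (1975) inequality, a martingale with increments bounded by one exceeds $\sqrt{2Vs}+2s/3$ in modulus, while having predictable variation at most $V$, with probability at most $2e^{-s}$. Take $s=C\log n$ and a union bound over grid choices and integers $l,V\le n$. This gives

$$
|\hat t-\bar t|\le C\sqrt{\bar t(1-\bar t)(\log n)/l}+C(\log n)/l.
$$

Since $\bar t(1-\bar t)\le\hat t(1-\hat t)+|\hat t-\bar t|$, part (a) follows for large $C_0$. The constants can be chosen so that the union bounds cost at most $1/(2n)$. ∎

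On $\Omega_0$ the pair $(P(Y_0,\cdot),v_y)$ is admissible for every $y$, once $v_y$ is extended monotonically to $\mathbb R$. Indeed, (4) is part (b). Inequality (3) follows from (a), because F2 gives $P(Y_0,D)\le\bar P_A(D)$ for the relevant $A$ and $D$. By (2), this proves the coverage statement.

For the width, put $\varsigma\equiv1$ if $k=1$, and otherwise

$$
\varsigma(z)^2=\int[\ell_{k-1}(w)-\ell_{k-1}(z)]^2P(z,dw).
$$

By Proposition 1, the standard deviation of every $v_y$ under $P(z,\cdot)$ is at most $\varsigma(z)$, and

$$
\int\varsigma^2\,d\pi\le C/k. \tag{A.1.4}
$$

**PROPOSITION 3.** *Let $I\subset S$ be an interval of $d_1$-diameter at most $1/4$ that contains $x=Y_0$ and a point $a<x$. Put*

$$
A^0=[a,x],\qquad A^-=I\cap(-\infty,a],\qquad A^+=I\cap[x,\infty),
$$

$$
\rho=\frac{\lambda}{N(A^0)},\qquad\delta=\max_\pm\sqrt{\frac{\lambda}{B(A^\pm)}}.
$$

*On $\Omega_0$, if $\rho,\delta\le1$, then*

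$$
\sup_y[\hat F^+(y)-F_k(x,y)]\le d_k(a,x)+C\big(\varsigma(a)\sqrt{\lambda\rho}+\rho+\delta\big).
$$

**Proof.** Let $(\nu,v)$ be admissible at $y$. We claim that every monotone $g$ with $|g|\le1$ satisfies

$$
\Big|\int g\,(v-v_y)\,dP(a,\cdot)\Big|\le C\delta. \tag{A.1.5}
$$

We use the following consequence of the layer-cake formula. If a signed measure gives every half-line mass at most $\delta$ in modulus, then its integral of $f$ is at most $C\delta$ times the sum of the supremum norm and the total variation of $f$.

For the thinned visits to $A^-$, let $Q$ be the average of $P(Y_{\tau_j},\cdot)$ and $\hat Q$ the empirical law of $Y_{\tau_j+1}$. Since $Y_{\tau_j}\le a$, F2 shows that $\phi=dP(a,\cdot)/dQ$ is nondecreasing. Let $w_0$ be the median of $P(a,\cdot)$. The diameter bound gives $Q(w_0,\infty)\ge1/4$, and hence $\phi(w_0)\le2$. Thus $f=g\phi1_{(-\infty,w_0]}$ has universally bounded supremum norm and variation.

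The part of the integral in (A.1.5) below $w_0$ is $\int f(v-v_y)\,dQ$. By Proposition 2(c), replacing $Q$ by $\hat Q$ changes it by at most $C\delta$. By (4) and Proposition 2(b), the signed measure $(v-v_y)\,d\hat Q$ gives every half-line mass at most $2\delta$ in modulus. So this part is at most $C\delta$ in modulus. Above $w_0$ we use $A^+$, for which the likelihood ratio is nonincreasing and again at most $2$. This proves (A.1.5).

Now let $D$ be a lower half-line. Write $t=P(a,D)$, $t_*=\min(t,1-t)$ and $\hat t=\hat P_{A^0}(D)$. We have $\bar P_{A^0}(D)\le t$ and

$$
\sqrt{\rho\hat t(1-\hat t)}\le\sqrt{\rho t_*}+\tfrac12|\hat t-t|+\tfrac12\rho.
$$

Combine this with (3), and with Proposition 2(a) when $\hat t>t$. The result is

$$
\nu(D)\le t+4\sqrt{\rho t_*}+6\rho\le t+4\psi(t)+10\rho, \tag{A.1.6}
$$

where $\psi(t)=\sqrt{\rho(t_*+\rho)}-\rho$. The function $\psi$ is concave and vanishes at $0$ and $1$. It satisfies

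$$
|\psi'|\le\frac12,\qquad\int_0^1\psi'(t)^2dt=\frac\rho2\log\Big(1+\frac1{2\rho}\Big)\le\lambda\rho.
$$

Put $g=\psi'(F_1(a,\cdot))$. Since $P(a,\cdot)$ has no atoms, $\psi(P(a,D))=\int_Dg\,dP(a,\cdot)$. Apply (A.1.6) to $D=\{v>s\}$ and integrate over $s\in(0,1)$:

$$
\int v\,d\nu\le\int v\,dP(a,\cdot)+4\int gv\,dP(a,\cdot)+10\rho.
$$

By (A.1.5), we may replace $v$ by $v_y$ on the right at a cost $C\delta$. The first integral becomes $F_k(a,y)\le F_k(x,y)+d_k(a,x)$. Since $g$ has mean zero, the Cauchy–Schwarz inequality bounds the second by $\varsigma(a)\sqrt{\lambda\rho}$. ∎

It remains to count visits. We may assume $k\le n/4$, since otherwise the width bound is trivial. Put $n'=\lfloor n/4\rfloor$. Partition $S$ into *cells*, namely the nonempty sets

$$
\{z:i\le4\ell_1(z)+\sqrt k\,\ell_k(z)<i+1\},\qquad i\in\mathbb Z.
$$

Each cell is an interval of $d_1$-diameter at most $1/4$, on which $\ell_k$ varies by at most $k^{-1/2}$. Let $I_0$ be the cell of $Y_0$, and define

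$$
M=\#\{0\le i\le n':Y_i\in I_0\},\qquad G(I)=\sup_{z\in I}\sum_{j=0}^{k-1}P^j(z,I).
$$

**PROPOSITION 4.** *We have $E[1/M]\le C\lambda n^{-1/2}$ and $E[G(I_0)/M]\le C\lambda(k/n)^{1/2}$.*

**Proof.** Let $g$ be a nonnegative function of the cell. Let $I(Y_i)$ be the cell of $Y_i$, and let $M_i$ count the visits to it at times $i,\dots,n'$. Shortening the time window can only reduce the count. Stationarity therefore gives $E[g(I_0)/M]\le E[g(I(Y_i))/M_i]$ for $0\le i\le n'$. On summing over $i$, each visited cell contributes a harmonic sum. Hence

$$
E\frac{g(I_0)}M\le\frac{C\lambda}n\,E\sum_{I\text{ visited by time }n'}g(I). \tag{A.1.7}
$$

By (A.1.1), the number $K$ of visited cells has mean at most $C\sqrt n$. This gives the first bound.

For the second, list the visited cells as $J_1<\dots<J_K$, with right endpoints $b_1,\dots,b_K$. Pick any $z_i\in J_i$ for $1<i<K$. These points lie between the smallest and largest of $Y_0,\dots,Y_{n'}$. For $j\ge1$, summation by parts gives

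$$
\begin{aligned}
\sum_{1<i<K}P^j(z_i,J_i)&\le\sum_{1<i<K}[F_j(z_i,b_i)-F_j(z_i,b_{i-1})]\\
&\le1+\sum_{1<i<K-1}d_j(z_i,z_{i+1})\\
&\le1+2\max_{l\le n'}|\ell_j(Y_l)-\ell_j(Y_0)|.
\end{aligned}
$$

The terms with $j=0$ contribute at most $K$, and the two extreme cells at most $2k$. By (A.1.1),

$$
E\sum_{i\le K}G(J_i)\le C\sqrt n+3k+C\sum_{1\le j<k}\sqrt{n/j}\le C\sqrt{nk}.
$$

Now apply (A.1.7) with $g=G$. ∎

**Completion of the proof.** Condition on $Y_0=x$. Write $I=I_0$, $G=G(I)$ and $\pi_I=\pi(\cdot\mid I)$. Let $t_1<t_2<\cdots$ be the return times to $I$. The chain $(Y_{t_i})$ has invariant law $\pi_I$. Any two of its transition laws are within $1/4$ in total variation, because $Y_{t_1}$ is a function of $(Y_1,Y_2,\dots)$. After $q=\lceil3\log_4n\rceil$ steps, its law is therefore within $n^{-3}$ of $\pi_I$, from any starting point.

Let $M'$ count the visits to $I$ at times $t_q,\dots,t_q+n'$. By the strong Markov property, the law of $(Y_0,M')$ is within $n^{-3}$ in total variation of that of $(Y_0,\tilde M)$. Here, given $I_0$, the variable $\tilde M$ is independent of $Y_0$ and distributed as $M$. Proposition 4 also gives

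$$
\Pr(t_q>n')=\Pr(M\le q)\le C\lambda^2n^{-1/2}. \tag{A.1.8}
$$

Let $A\subset I$ be an interval determined by $x$, and let $N'(A)$ count its visits at times $1,\dots,2n'$. We claim that, on $\{t_q\le n'\}$ and outside an event of probability $C/n$,

$$
1\wedge\frac\lambda{N(A)}\le1\wedge\frac\lambda{N'(A)}\le\frac{C\lambda^2}{\pi_I(A)M'},\qquad1\wedge\frac\lambda{B(A)}\le\frac{C\lambda^3G}{\pi_I(A)M'}. \tag{A.1.9}
$$

This is trivial if $\pi_I(A)<1/n$. Otherwise each event $\{Y_{t_{iq}}\in A\}$ has probability at least $\pi_I(A)/2$ given the preceding ones. By Chernoff's bound, except with probability $1/n$, at least $l\pi_I(A)/4$ of the first $l$ events occur for every $l\le n$ with $l\pi_I(A)\ge32\log n$. Taking $l=\lceil M'/q\rceil$ proves the first part of (A.1.9). If this $l$ is too small for the Chernoff bound, the right-hand side is at least one.

For the second part, the expected number of visits to $I$ in $k$ consecutive steps is at most $G$, from any state. By Markov's inequality and the strong Markov property, this number reaches $l\lceil2G\rceil$ with probability at most $2^{-l}$. Except with probability $1/n$, every block of $k$ consecutive times up to $n$ thus contains at most $C\lambda G$ visits. Each visit counted by $N'(A)$ lies in a block $[\tau_j,\tau_j+k)$ with $j\le B(A)$. Hence $N'(A)\le C\lambda G\,B(A)$, and (A.1.9) follows.

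Now let $u=\pi_I((-\infty,x])$, which is uniform on $(0,1)$ given $I_0$. Put

$$
\eta=n^{-1/6},\qquad\gamma=\min(\eta,u/2),
$$

and choose $a\in I$ with $\pi_I([a,x])=\gamma$. The three intervals of Proposition 3 have $\pi_I$-masses $\gamma$, at least $u/2$, and $1-u$. The error of $\hat F^+$ is always at most one. By Proposition 3 and (A.1.9), outside the exceptional events it is at most $C$ times

$$
1\wedge\bigg[\ell_k(x)-\ell_k(a)+\varsigma(a)\sqrt{\frac{\lambda^3}{\gamma M'}}+\frac{\lambda^2}{\gamma M'}+\sqrt{\frac{\lambda^3G}{u(1-u)M'}}\,\bigg]. \tag{A.1.10}
$$

In taking expectations we may replace $M'$ by $\tilde M$ and discard $\{u<1/n\}$, at a cost $C/n$.

As a function of $u$, $\ell_k$ is monotone with oscillation at most $k^{-1/2}$. Since $\gamma\le\eta$,

$$
E[\ell_k(x)-\ell_k(a)]\le\eta k^{-1/2}.
$$

The map $u\mapsto u-\gamma$ has slope at least $1/2$, so (A.1.4) gives $E\varsigma(a)^2\le C/k$. Conditional independence and Proposition 4 give

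$$
E\frac{1\{u\ge1/n\}}{\gamma\tilde M}\le(\eta^{-1}+2\log n)\frac{C\lambda}{\sqrt n}\le C\lambda n^{-1/3}.
$$

By the Cauchy–Schwarz inequality, the term containing $\varsigma(a)$ contributes at most $C\lambda^2k^{-1/2}n^{-1/6}$. The next term contributes at most $C\lambda^3n^{-1/3}\le C\lambda^2n^{-1/4}$. Since $[u(1-u)]^{-1/2}$ is integrable, the last term contributes at most

$$
C\lambda^{3/2}\big(E[G(I_0)/M]\big)^{1/2}\le C\lambda^2(k/n)^{1/4}.
$$

The exceptional events, including that in (A.1.8), have total probability at most $C\lambda^2n^{-1/2}$. The mirror-image argument, with $a>x$, upper half-lines and $1-v$, bounds the error of $\hat F^-$. This proves Theorem 1. ∎

Under the assumptions of Remark 1.2, the laws $P^j(z,\cdot)$ have uniformly bounded likelihood ratios. By (A.1.3) there are then finitely many thresholds, so each $\ell_j$ is bounded and there are finitely many cells. Both bounds in Proposition 4 become $O(\lambda/n)$, and the bound in (A.1.8) becomes $O(\lambda^2/n)$. Taking $\eta=n^{-1/3}$ in (A.1.10) gives the rate stated in that remark.

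### A.2. Proof of Theorem 2

We use a hypercube argument of Assouad type, conditionally on the current state. Brownian rescaling of time and space preserves the bounds on $\sigma$, so we may choose the unit of time.

*Reduction.* For each of the two terms $r$ of $r_{n,k}$, we construct diffusions on $\mathbb R$ indexed by $\theta\in\{-1,1\}^{\mathbb Z}$. Their coefficients are as in the theorem, with bounds uniform in $\theta$, and their speed densities lie between $c$ and $C$. The line is tiled by cells $J_j$ of equal length. Each cell has a subset $J_j'$ of relative measure at least $c$. If $x\in J_j'$ and $\theta'$ is obtained from $\theta$ by changing the $j$th sign, then:

(i) the two laws of the observations started at $x$ are within $1/2$ in total variation;

(ii) $\sup_y|F_k^\theta(x,y)-F_k^{\theta'}(x,y)|\ge cr$.

To make these processes stationary, add a smooth inward drift that vanishes on $[-L,L]$, has modulus at most one, and has modulus one outside $[-L-1,L+1]$. The speed density then decays exponentially, and the stationary density is at least $c/L$ on $[-L,L]$. For $|x|\le L/2$, the probability of leaving $[-L,L]$ during the sampling span tends to zero as $L\to\infty$, uniformly in $\theta$. For large $L$, (i) therefore persists with $2/3$ in place of $1/2$, and (ii) persists with a smaller $c$.

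By reversibility, the reversed data given $Y_0=x$ are observations of the diffusion started at $x$. By (i) and (ii), the conditional probabilities under $\theta$ and $\theta'$ of an error of at least $cr/2$ sum to at least $1/3$. Average over the signs of the cells in $[-L/2,L/2]$. Then integrate over their subsets $J_j'$, using the lower bound $c/L$ on the stationary density. Some $\theta$ has error probability at least $c$. Choosing the larger of the two terms $r$ gives the theorem.

*First family: $r=(k/n)^{1/4}$.* Take the horizon to be $1$, so that the span is $T=n/k$. Choose $\beta\in C_c^\infty(0,R)$ with $|\beta|\le1$, $\int\beta=0$ and $\beta=1$ on $[R/10,4R/10]$. Let $J_j=[jR,(j+1)R]$ and

$$
\sigma\equiv1,\qquad\mu_\theta(x)=\varepsilon\sum_j\theta_j\beta(x-jR),\qquad\varepsilon=c_1T^{-1/4}.
$$

We fix $R$ large and then $c_1$ small. Since $\int\beta=0$, the scale and speed densities are bounded above and below. Nash's inequality then bounds the transition density by $Ct^{-1/2}$ (Davies, 1989, Section 2.4). The expected time spent in $J_j$ is thus at most $C\sqrt T$. By Girsanov's theorem, the Kullback–Leibler divergence between the two continuous records is at most $C\varepsilon^2\sqrt T=Cc_1^2$. Pinsker's inequality gives (i), even for the continuous record.

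Let $W$ be Brownian motion started at $x$, and let $g_t$ be the $N(0,t)$ density. The Girsanov density on $[0,1]$ equals $1+\int_0^1\mu_\theta(W_t)\,dW_t$ up to $O(\varepsilon^2)$ in $L^2$. Also $1\{W_1\le x\}=\frac12-\int_0^1g_{1-t}(W_t-x)\,dW_t$. Hence

$$
F_k^\theta(x,x)=\frac12-\int\mu_\theta(z)K(z-x)\,dz+O(\varepsilon^2),\qquad K=\int_0^1g_tg_{1-t}\,dt.
$$

The kernel $K$ is positive and integrable. For large $R$ and $x\in J_j'=jR+[R/5,3R/10]$, we have $\int\beta(z-jR)K(z-x)\,dz\ge\frac12\int K$. Changing $\theta_j$ therefore changes $F_k^\theta(x,x)$ by at least $c\varepsilon-C\varepsilon^2$. This gives (ii).

*Second family: $r=k^{-1/2}n^{-1/6}$.* Take $\Delta=1$ and $\eta=c_2n^{-1/6}$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi'|\le1/2$. Let $J_j=[j\eta,(j+1)\eta]$ and

$$
s_\theta(x)=x+\eta\sum_j\theta_j\varphi(x/\eta-j),\qquad\sigma_\theta^2=1/s_\theta',\qquad\mu_\theta=\tfrac12(\sigma_\theta^2)'.
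$$

Lebesgue measure is invariant, and $s_\theta$ is a scale function that maps each cell onto itself. The process $Z=s_\theta(X)$ has generator $(2m_\theta)^{-1}\partial^2$, where $m_\theta=(s_\theta^{-1})'\in[2/3,2]$. Let $q_t^\theta$ be its transition density with respect to $m_\theta(z)\,dz$. The Lebesgue transition density of $X$ is $q_t^\theta(s_\theta(x),s_\theta(x'))$.

The resolvent kernel of $Z$ solves $\zeta m_\theta R_\zeta^\theta(z,\cdot)-\frac12\partial^2R_\zeta^\theta(z,\cdot)=\delta_z$. For $|\arg\zeta|\le3\pi/4$,

$$
|\zeta|^{1/2}|R_\zeta^\theta(z,w)|+|\partial_wR_\zeta^\theta(z,w)|\le Ce^{-c|\zeta|^{1/2}|z-w|}. \tag{A.2.1}
$$

This follows from the standard exponential-weight argument. Scaling reduces it to $|\zeta|=1$. The form $\frac12\int|f'|^2+\zeta\int m_\theta|f|^2$, multiplied by $e^{-i\arg\zeta/2}$, is uniformly coercive on $H^1(\mathbb R)$. It remains so after conjugation by $e^{c|\cdot-z|}$ for small $c$. Since $\delta_z\in H^{-1}$, the weighted kernel is bounded in $H^1$, and hence in $L^\infty$. The differential equation then bounds its derivative.

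Invert the Laplace transform along the rays $\arg\zeta=\pm3\pi/4$, joined by the arc $|\zeta|=1/t$. This gives

$$
q_t^\theta\le Ct^{-1/2},\qquad q_1^\theta(z,w)+|\partial_w^2q_1^\theta(z,w)|\le Ce^{-c|z-w|},
$$

where we used $\partial_w^2q=2m_\theta\partial_tq$. If $f>0$ and $f+|f''|\le H$ within distance one of $w$, Taylor's formula with step $\sqrt{f(w)/H}$ gives $|f'(w)|\le\frac32\sqrt{Hf(w)}$. Together with symmetry, this yields

$$
\big|\nabla\sqrt{q_1^\theta}\,(z,w)\big|\le Ce^{-c|z-w|}. \tag{A.2.2}
$$

Now compare $\theta$ and $\theta'$. Write $J=J_j$, and let $d(\cdot)$ be the distance to $J$. With $f(w)=R_\zeta^\theta(z,w)R_\zeta^{\theta'}(w,z')$, the resolvent identity reads

$$
(R_\zeta^\theta-R_\zeta^{\theta'})(z,z')=-\zeta\int f\,(m_\theta-m_{\theta'})\,dw=-\zeta\int_J[f(s_\theta(x))-f(s_{\theta'}(x))]\,dx.
$$

The last integral vanishes for affine $f$, because $\int\varphi=0$. Its modulus is therefore at most $C\eta^2$ times the variation of $f'$ on $J$. By (A.2.1) and the differential equation, that variation is at most

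$$
C\big[\eta+|\zeta|^{-1/2}(1_J(z)+1_J(z'))\big]e^{-c|\zeta|^{1/2}(d(z)+d(z'))}.
$$

The indicator terms account for the jumps of $f'$ at $z$ and $z'$. Inverting the Laplace transform and integrating over $z'$ gives, for $t\ge1$,

$$
\int|q_t^\theta-q_t^{\theta'}|(z,z')\,dz'\le C\eta^3t^{-3/2}e^{-cd(z)/\sqrt t}+C\eta^2t^{-1}1_J(z). \tag{A.2.3}
$$

To prove (i), let $\mathsf H(x)$ be one minus the Hellinger affinity of the two one-step laws of $X$ from $x$. First replace $s_\theta$ by $s_{\theta'}$ in both arguments of $q_1^\theta$, using (A.2.2) and $|s_\theta-s_{\theta'}|\le C\eta1_J$. Then replace $q_1^\theta$ by $q_1^{\theta'}$, using (A.2.3) and $(\sqrt a-\sqrt b)^2\le|a-b|$. We obtain

$$
\mathsf H(x)\le C\eta^21_J(x)+C\eta^3e^{-cd(x)}.
$$

Since $q_t^\theta\le Ct^{-1/2}$,

$$
E_x^\theta\sum_{i<n}\mathsf H(Y_i)\le C\eta^2+C\eta^3\sqrt n\le Cc_2^2.
$$

Fix $\kappa\in(0,1)$. Consider the process that uses the $\theta'$ kernel at step $i$ as long as $\sum_{l\le i}\mathsf H(Y_l)\le\kappa$, and the $\theta$ kernel afterward. Along every path, the product of its one-step affinities with the $\theta$ chain is at least $1-\kappa$. The two path laws thus have affinity at least $1-\kappa$, and total variation distance at most $\sqrt{2\kappa}$.

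The distance of this process from the $\theta'$ chain is at most the probability that it switches kernels. By the preceding bound and Markov's inequality, that probability is at most $\sqrt{2\kappa}+Cc_2^2/\kappa$. Choosing $\kappa$ and then $c_2$ small gives (i).

To prove (ii), let $y=j\eta$ and $U^\theta(t,z)=\Pr^\theta(Z_t\le y\mid Z_0=z)$. Then $F_k^\theta(x,y)=U^\theta(k,s_\theta(x))$. Since $m_\theta=m_{\theta'}$ to the left of $y$, (A.2.3) gives

$$
|U^\theta(k,z)-U^{\theta'}(k,z)|\le C\eta^2/k.
$$

The function $V=-\partial_zU^\theta$ is the fundamental solution, with pole at $y$, of the uniformly parabolic equation $\partial_tV=\frac12\partial_z(m_\theta^{-1}\partial_zV)$. Aronson's (1967) lower bound states that $V(t,z)\ge ct^{-1/2}e^{-C(z-y)^2/t}$, with constants depending only on the bounds on $m_\theta$. Thus $V(k,\cdot)\ge ck^{-1/2}$ on $J$.

Let $J_j'$ be the set where $|\varphi(x/\eta-j)|\ge\frac12\|\varphi\|_\infty$. On this set $|s_\theta(x)-s_{\theta'}(x)|\ge c\eta$, so

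$$
|F_k^\theta(x,y)-F_k^{\theta'}(x,y)|\ge c\eta k^{-1/2}-C\eta^2k^{-1}.
$$

For small $c_2$ this gives (ii), and Theorem 2 follows. ∎

### A.3. Proof of Corollary

The lower bound is Theorem 2. The risk of the midpoint of the band is at most its expected width plus $1/n$, which gives the upper bound. The formula for $r_{n,k}$ follows by substituting $n=T/\Delta$ and $k=h/\Delta$.

If $\mathcal R_{n,k}\to0$, the lower bound forces $T/h\to\infty$. Conversely, retain every $k$th observation, counting back from the last, and let $N=\lfloor T/h\rfloor$. For $N\ge2$, the one-step upper bound gives

$$
\mathcal R_{n,k}\le\mathcal R_{N,1}\le C(\log N)^2N^{-1/6},
$$

which tends to zero as $T/h\to\infty$. ∎
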